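# Expected Shapley Values of Homomorphism-Closed Queries: Approximation and Hardness in Arbitrary Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected Shapley value measures the contribution of a fact to a query over a probabilistic database. Karmakar, Monet, Senellart and Bressan asked whether it has a fully polynomial randomized approximation scheme (FPRAS) for every union of conjunctive queries (UCQ). We show that it does, and we prove a conditional converse. Assume that independent sets of bipartite graphs cannot be approximately counted by polynomial-size circuits, even for infinitely many input sizes. Then, when exogenous facts are allowed, a homomorphism-closed query has an FPRAS for its Shapley values, expected or not, only if it is equivalent to a UCQ. For expected Shapley values of Datalog queries, the same holds without exogenous facts. Our construction also shows, with no assumption, that probabilistic query evaluation is #P-hard for every homomorphism-closed query that is not equivalent to a UCQ. Amarilli and Ceylan proved this in arity two and left higher arities open.

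## 1 Introduction

The *Shapley value* of a database fact is its average marginal contribution to a query when facts are inserted in random order [13]. Karmakar, Monet, Senellart and Bressan [10] studied its expectation over a probabilistic database. They showed that computing this expectation is equivalent to probabilistic query evaluation, and is therefore #P-hard already for simple joins. They closed by asking whether expected Shapley values of UCQs can be approximated with small relative error, as ordinary Shapley values can.

In this work we ask which queries allow such an approximation. We consider all queries *closed under homomorphisms*, over any finite signature. These include UCQs, regular path queries, Datalog, and the usual ontology-mediated queries. Such a query is *bounded* if it is equivalent to a UCQ, and *unbounded* otherwise.

There are two obstacles to a general lower bound for unbounded queries. First, even the hardness of exact probabilistic evaluation was, to our knowledge, known only in arity two [3]. Second, the known lower bound for approximating Shapley values of path queries [12] rests on the NP-hardness of deciding whether a value is nonzero. That test is easy for some unbounded queries, such as undirected connectivity.

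Our contributions are as follows. After the definitions (Section 2), we give in Section 3 an FPRAS for the expected Shapley values of every UCQ (Theorem 3.1), which answers the question of [10]. In Section 4 we show that every large minimal model of a homomorphism-closed query, in any arity, yields a structure that we call a *critical pattern* (Theorem 4.2).

In Section 5 we use these patterns to count independent sets of bipartite graphs, a problem known as #BIS. This proves that every unbounded query is #P-hard on probabilistic databases (Theorem 5.2), and so completes the dichotomy for homomorphism-closed queries (Corollary 5.3).

The same coding gives our main result (Theorem 5.4 and Corollary 5.7). Under a circuit form of the conjecture that #BIS is hard to approximate, an FPRAS exists exactly for the bounded queries. This holds for all homomorphism-closed queries in the usual setting where some facts may be exogenous. For expected Shapley values of Datalog queries, it also holds in the setting of [10], which has no exogenous facts. When suitable large minimal models can be generated in polynomial time, the ordinary conjecture that #BIS has no FPRAS suffices. We compare with earlier work in Section 6.

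## 2 Preliminaries

**Databases and queries.** Fix a finite signature of maximum arity $k$ and a finite, possibly empty, set $\mathsf C$ of named constants. A *database* is a finite set of facts, and its *elements* are the values occurring in them. We write $I-F$ for $I\setminus\{F\}$. A *homomorphism* $I\to J$ is a map on elements that fixes $\mathsf C$ and sends facts of $I$ to facts of $J$.

A *model* of a Boolean query $q$ is a database that satisfies it. A model is *minimal* if no proper subset is a model. Throughout, $q$ is fixed and *homomorphism-closed*: if $I$ is a model and $I\to J$, then $J$ is a model. Such a query is unbounded exactly when it has arbitrarily large minimal models. Datalog means Datalog without negation or inequality.

**Example 2.1.** Let $q_{\mathrm{conn}}$ say that two named constants $s,t$ are joined by a path, ignoring edge directions. It is an unbounded Datalog query, whose minimal models are the simple paths from $s$ to $t$.

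**Expected Shapley values.** Let a database be partitioned into *endogenous* facts $D_{\mathrm n}$ and *exogenous* facts $D_{\mathrm x}$. A fact $f\in D_{\mathrm n}$ is *pivotal* for $E\subseteq D_{\mathrm n}-f$ if $D_{\mathrm x}\cup E\cup\{f\}$ is a model and $D_{\mathrm x}\cup E$ is not. The *Shapley value* of $f$ is the probability that $f$ is pivotal for the set of its predecessors in a uniformly random order of $D_{\mathrm n}$. With $m$ endogenous facts, a given set of $\ell$ facts is the set of predecessors with probability
$$c(m,\ell)=\frac{\ell!\,(m-1-\ell)!}{m!}=\int_0^1t^\ell(1-t)^{m-1-\ell}\,dt .$$

Now give each $g\in D_{\mathrm n}$ a rational probability $p_g$, and draw $Z\subseteq D_{\mathrm n}$ by keeping each $g$ independently with probability $p_g$. The *expected Shapley value* $\mathsf{EShap}(f)$ is the expectation of the Shapley value of $f$ with endogenous facts $Z$, counted as $0$ if $f\notin Z$. As in Owen's formula [15], the integral above gives
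$$\mathsf{EShap}(f)=p_f\int_0^1\Pr[f\text{ is pivotal for }E_t]\,dt,\tag{1}$$
where $E_t$ contains each $g\in D_{\mathrm n}-f$ independently with probability $tp_g$. We study the following problems in data complexity.

| Problem | Input | Output |
|---|---|---|
| $\mathsf{EShap}^{\mathrm x}(q)$ | $D_{\mathrm n}$, $D_{\mathrm x}$, probabilities, $f\in D_{\mathrm n}$ | $\mathsf{EShap}(f)$ |
| $\mathsf{EShap}(q)$ | the same, with $D_{\mathrm x}=\emptyset$ | $\mathsf{EShap}(f)$ |
| $\mathsf{Shap}^{\mathrm x}(q)$ | $D_{\mathrm n}$, $D_{\mathrm x}$, $f\in D_{\mathrm n}$ | the Shapley value of $f$ |
| $\mathrm{PQE}(q)$ | a database with probabilities | $\Pr[Z\text{ is a model}]$ |

The second and third problems are special cases of the first. The second is the problem of [10], and the third is that of [8, 13].

**Approximation.** An *FPRAS* returns, with probability at least $3/4$, the desired value up to a factor $1\pm\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. Taking medians makes the failure probability exponentially small. We write $\le_{\mathrm{AP}}$ for approximation-preserving reducibility [9].

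Let $i(G)$ be the number of independent sets of a graph $G$. The problem #BIS asks for $i(G)$ when $G$ is bipartite. We use two known results: #BIS is #P-hard [16], and it AP-reduces to its restriction to graphs of maximum degree 6 [6]. It is conjectured to have no FPRAS (see [6, 9]).

The minimal models of an arbitrary unbounded query may be uncomputable, and their sizes may have huge gaps. To cover all such queries we use the following stronger form of the conjecture.

**Hypothesis 2.2.** For every $d$, there are only finitely many $n$ for which some Boolean circuit of size $n^d$ approximates $i(G)$ within a factor 2 on all bipartite graphs $G$ with $n$ vertices.

A family of databases is *constructible* if some algorithm, given $N$, outputs a member with at least $N$ facts in time polynomial in $N$. The minimal models of Example 2.1 are constructible.

## 3 Bounded Queries

A nonzero Shapley value for a UCQ is at least inverse polynomial [13], so direct sampling approximates it. An expected Shapley value can be exponentially small. We handle this by conditioning on a match of the query, as in the algorithm of Karp, Luby and Madras [11].

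**Theorem 3.1.** *If $q$ is bounded, then $\mathsf{EShap}^{\mathrm x}(q)$ has an FPRAS.*

*Proof.* Let $d$ bound the size of minimal models, and let $m=|D_{\mathrm n}|$. The minimal sets $T\subseteq D_{\mathrm n}$ such that $D_{\mathrm x}\cup T$ is a model have size at most $d$, so we can list them. Let $T_1,\dots,T_r$ be those that contain $f$. Put $w_i=\prod_{g\in T_i}p_g$ and $W=\sum_iw_i$.

Draw $Z$ and order it at random. If $f\in Z$, let $E$ be its set of predecessors. Let $A_i$ be the event that $f\in Z$, that $f$ is pivotal for $E$, and that $i$ is the least index with $T_i-f\subseteq E$. Whenever $f$ is pivotal such an index exists, and $A_i$ implies $T_i\subseteq Z$. Hence
$$\mathsf{EShap}(f)=\sum_{i:\,w_i>0}w_i\Pr[A_i\mid T_i\subseteq Z].$$
If $W=0$ we return $0$. Otherwise choose $i$ with probability $w_i/W$, draw $Z$ conditioned on $T_i\subseteq Z$, order it, and test $A_i$. The test succeeds with probability $\mathsf{EShap}(f)/W$.

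By minimality of $T_i$, the test succeeds whenever $E=T_i-f$. Given $i$ and $Z$, this has probability $c(|Z|,|T_i|-1)\ge m^{-d}$. So $O(m^d/\varepsilon^2)$ trials estimate the success probability within a factor $1\pm\varepsilon$. ∎

## 4 Critical Patterns

This section extracts from an unbounded query the structure used by all our reductions.

**Patterns and copies.** A *pattern* is a triple $\pi=(I,U,V)$, where $I$ is a database and $U,V$ are sets of elements disjoint from $\mathsf C$. The sets $U$ and $V$ may overlap. They partition the facts of $I$ into four classes:

- the *base* $B$, whose facts meet neither $U$ nor $V$;
- the *left* facts $L$, which meet $U$ but not $V$;
- the *right* facts $R$, which meet $V$ but not $U$;
- the *middle* facts $M$, which meet both.

The *weight* of $\pi$ is $|L|+|M|+|R|$. For a left index $a$ and a right index $b$, define an injective map $h_{ab}$ by
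$$h_{ab}(x)=\begin{cases}x&\text{if }x\notin U\cup V,\\ (x,a,\bot)&\text{if }x\in U\setminus V,\\ (x,\bot,b)&\text{if }x\in V\setminus U,\\ (x,a,b)&\text{if }x\in U\cap V,\end{cases}$$
where the triples are fresh elements. Thus $h_{ab}$ fixes base facts. The copy of a left fact depends only on $a$, that of a right fact only on $b$, and that of a middle fact on both.

We use two kinds of maps on unions of copies. The *projection* sends $h_{ab}(x)$ to $x$. Given functions $\alpha,\beta$ on indices, the *renaming* sends $h_{ab}(x)$ to $h_{\alpha(a)\beta(b)}(x)$. Both are well defined and fix $\mathsf C$.

**Definition 4.1.** A pattern is *tight* if $I$ is a model and its *dissociation*
$$\mathrm{Diss}(\pi)=h_{01}(I\setminus R)\cup h_{10}(I\setminus L)$$
is not. A pattern with three chosen facts $F_L\in L$, $F_M\in M$, $F_R\in R$ is *critical* if:

1. $I$ is a model;
2. the database $\mathrm{Zig}(\pi)=h_{00}(I-F_M)\cup h_{01}(I-F_R)\cup h_{10}(I-F_L)$ is not a model;
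3. $I-F$ is not a model, for every $F\in B$.

For $q_{\mathrm{conn}}$, take a path from $s$ to $t$ with adjacent inner vertices $u,v$, and let $U=\{u\}$ and $V=\{v\}$. The three edges at $u$ and $v$ make this pattern critical, and its base is the rest of the path. Every unbounded query has such patterns with large bases.

**Theorem 4.2.** *Given a minimal model with $N$ facts, where $N$ exceeds a constant depending on the signature and $\mathsf C$, one can compute a critical pattern with $|B|\ge N/2$ in polynomial time with an oracle for $q$. For minimal models of treewidth at most a fixed $\omega$, and $N$ large enough in terms of $\omega$, one can also ensure that the weight is bounded by a constant.*

We prove this in two steps.

### 4.1 From Minimal Models to Tight Patterns

Given a database $J$ and a set $H\supseteq\mathsf C$, call the elements of $J$ outside $H$ *free*. For free $x,y$, write $x\preceq y$ if every fact of $J$ containing $x$ contains $y$. Call $J$ *hierarchical over $H$* if any two free elements in a common fact are comparable. The next lemma is a form of the known bound on cores of bounded tree-depth [14].

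**Lemma 4.3.** *There is a function $\rho$ such that, if $J$ is hierarchical over $H$ and $|H|\le h$, then $J$ has a homomorphism fixing $H$ to a subset of itself with at most $\rho(h)$ facts.*

*Proof.* We prove a bound $\rho(h,d)$, for all $h$, by induction on a bound $d\le k$ on the number of free elements in a fact. The number of facts with no free element is bounded in terms of $h$, which settles $d=0$.

For $d>0$, split the remaining facts into components connected through free elements. In a component, take a free element $u$ that occurs in the largest number of facts. Any free $x$ sharing a fact with $u$ is comparable with $u$, so $x\preceq u$. By connectivity, $u$ occurs in every fact of the component.

Add $u$ to $H$ and apply induction. The component maps, fixing $H$, to a subset of itself with at most $\rho(h+1,d-1)$ facts. These subsets have boundedly many isomorphism types over $H$, and we map each to one representative of its type. The maps agree on shared elements, since different components share only elements of $H$. ∎

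We now dissociate a model until the query fails. To make this process terminate in any arity, we copy an element together with everything below it in the preorder $\preceq$.

**Lemma 4.4.** *Let $I_0$ be a minimal model and $Q\subseteq I_0$. Let $H\supseteq\mathsf C$ contain all elements shared by $Q$ and $I_0\setminus Q$, with $|H|\le h$ and $|Q|>\rho(h)$. In polynomial time with an oracle for $q$, one can compute a tight pattern $(I,U,V)$, a homomorphism $g:I\to I_0$, and elements $u_0,v_0\notin H$ of $Q$ such that:*

- *every non-base fact is sent to a fact containing $u_0$ or $v_0$;*
- *every fact of $I_0$ has at most $3^{k^2}$ preimages.*

*Proof.* We maintain a database $J$ whose free elements do not occur in $I_0\setminus Q$, and such that $J\cup(I_0\setminus Q)$ is a model. We also maintain a homomorphism $g:J\to Q$ that fixes $H$ and sends free elements to free elements. We extend it by the identity on $I_0\setminus Q$. Initially $J=Q$.

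The database $J$ is never hierarchical over $H$. Otherwise, composing the map of Lemma 4.3 with $g$ would send our model into $I_0$ while missing a fact of $Q$, against minimality.

So there are incomparable free elements $u,v$ in a common fact. Let
$$U=\{x\text{ free}:x\preceq u\},\qquad V=\{x\text{ free}:x\preceq v\},\qquad I=J\cup(I_0\setminus Q).$$
A fact meets $U$ exactly when it contains $u$, and likewise for $V$ and $v$. If this pattern is tight, we return it with $u_0=g(u)$ and $v_0=g(v)$. Otherwise its dissociation is a model. We then replace $J$ by $J'=h_{01}(J\setminus R)\cup h_{10}(J\setminus L)$, compose $g$ with the projection, and repeat.

To bound the number of rounds, let $\mathrm{inc}(F)$ be the number of pairs of incomparable free elements in a fact $F$. We make two observations.

*Comparabilities are preserved.* Let $x\preceq y$ in $J$, and let $\eta\in\{h_{01},h_{10}\}$. A fact of $J'$ containing $\eta(x)$ has the form $\eta'(F)$, with $\eta'\in\{h_{01},h_{10}\}$, $x$ in $F$, and $\eta'(x)=\eta(x)$. It therefore contains $\eta'(y)$. If $\eta'\ne\eta$, then $x\notin U\cup V$. Since $U$ and $V$ are downward closed, also $y\notin U\cup V$. In either case $\eta'(y)=\eta(y)$, so $\eta(x)\preceq\eta(y)$ in $J'$.

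*Each copy of a middle fact gains a comparability.* The facts of $J'$ containing $h_{01}(v)$ are those of $h_{01}(M)$, so $h_{01}(v)\preceq h_{01}(u)$. Symmetrically, $h_{10}(u)\preceq h_{10}(v)$.

Thus a fact outside $M$ has one copy, whose value of $\mathrm{inc}$ is no larger. A fact in $M$ has two copies, each with a strictly smaller value. For each $F_0\in Q$, consider
$$\Phi(F_0)=\sum_{F\in J:\ g(F)=F_0}3^{\mathrm{inc}(F)}.$$
This integer starts at most $3^{k^2}$ and never increases. Since $M\neq\emptyset$, at least one of these integers decreases in every round. So there are at most $3^{k^2}|Q|$ rounds, and the bound on preimages holds throughout. ∎

### 4.2 From Tight Patterns to Critical Patterns

**Lemma 4.5.** *Given a tight pattern of weight $w$, one can compute a critical pattern of weight at most $3w^2$ in polynomial time with an oracle for $q$. Its database has a homomorphism to the original one that sends non-base facts to non-base facts.*

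*Proof.* We describe a round that starts from a tight pattern $(I,U,V)$. It ends either with a pattern satisfying conditions 1 and 2 of Definition 4.1, or with a tight pattern having one middle fact fewer.

*Step 1: choosing $F_L$ and $F_R$.* Write $L=\{l_1,\dots,l_s\}$ and $R=\{r_1,\dots,r_t\}$. Both are nonempty, since otherwise the dissociation would contain a copy of $I$. Put
$$I(i,j)=B\cup M\cup\{l_1,\dots,l_i\}\cup\{r_1,\dots,r_j\}.$$
List the pairs $(s,0)$ and $(0,t)$, followed by all pairs in $\{1,\dots,s\}\times\{1,\dots,t\}$ in lexicographic order. Let $(i_e,j_e)$ be the $e$-th pair, and set
$$J_m=\bigcup_{e\le m}h_{ee}\bigl(I(i_e,j_e)\bigr).$$
The database $J_2$ is isomorphic to the dissociation, so it is not a model. The last $J_m$ contains a copy of $I$, so it is one. Let $m\ge3$ be least such that $J_m$ is a model, and write $(i,j)=(i_m,j_m)$.

Consider the pattern $(J_m,h_{mm}(U),h_{mm}(V))$, with copy maps $h'$. Its base is $J_{m-1}$, it has $|M|$ middle facts, and its weight is no larger than before. Choose $F_L=h_{mm}(l_i)$ and $F_R=h_{mm}(r_j)$.

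Up to isomorphism, $h'_{01}(J_m-F_R)\cup h'_{10}(J_m-F_L)$ consists of $J_{m-1}$ and copies of $I(i,j-1)$ and $I(i-1,j)$ with fresh indices. Each of these two pairs is coordinatewise at most one of the first $m-1$ pairs of the list. A renaming therefore maps this database into $J_{m-1}$, so it is not a model.

From now on, $\pi=(I,U,V)$ and all associated notation refer to this new pattern. We have shown that $I$ is a model and that
$$W=h_{01}(I-F_R)\cup h_{10}(I-F_L)$$
is not.

*Step 2: choosing $F_M$.* Since $W$ contains $h_{00}(B\cup L\cup R)$, the set $M$ is nonempty. Choose any $F_M\in M$. Then
$$\mathrm{Zig}(\pi)=W\cup h_{00}(M-F_M).$$
If this is not a model, conditions 1 and 2 hold and we stop.

Otherwise consider $\pi^*=(\mathrm{Zig}(\pi),U^*,V^*)$, where $U^*=h_{00}(U)$ and $V^*=h_{00}(V)$, with copy maps $h^*$. Facts of $h_{01}(I)$ avoid $V^*$, and facts of $h_{10}(I)$ avoid $U^*$. So the middle facts of $\pi^*$ are exactly those of $h_{00}(M-F_M)$.

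We claim that $\pi^*$ is tight. Define $\psi$ on $\mathrm{Diss}(\pi^*)$ by
$$h^*_{01}(h_{00}(x))\mapsto h_{01}(x),\qquad h^*_{10}(h_{00}(x))\mapsto h_{10}(x)\qquad(x\in U\cup V),$$
and as the identity elsewhere. The map $\psi\circ h^*_{01}$ fixes every element outside $V^*$, because $h_{00}(x)=h_{01}(x)$ for $x\notin V$.

Take a fact of $\pi^*$ that is not a right fact. If it avoids $V^*$, then it belongs to $W$ and is fixed by $\psi\circ h^*_{01}$. Otherwise it is a middle fact $h_{00}(F)$, and it is sent to $h_{01}(F)\in W$. The other half of the dissociation is symmetric. Hence $\mathrm{Diss}(\pi^*)\to W$, which proves the claim. The next round starts from $\pi^*$.

*Termination and size.* There are at most $w$ rounds. The non-base facts of $\pi^*$ lie in $h_{00}(L\cup M\cup R)\cup h_{01}(M)\cup h_{10}(M)$, so a round increases the weight by at most $2w$. The weight thus stays at most $w+2w^2\le 3w^2$. Base facts are never duplicated, so each round adds only polynomially many facts in $w$. In both steps, the projection sends non-base facts to non-base facts.

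Finally, delete base facts one at a time as long as $I$ remains a model. This only shrinks $\mathrm{Zig}(\pi)$, and it establishes condition 3. ∎

*Proof of Theorem 4.2.* Let $I_0$ be the given model. Take $Q=I_0$, and let $H$ consist of $\mathsf C$ and the elements occurring in more than $N/4$ facts. Then $|H|\le|\mathsf C|+4k$, so Lemmas 4.4 and 4.5 apply for large $N$. They give a critical pattern with a homomorphism to $I_0$ under which the non-base facts cover at most $N/2$ facts. The image of a model is a model, so by minimality the whole image is $I_0$. Hence $|B|\ge N/2$.

Now suppose that $I_0$ has treewidth at most $\omega$, and let $r=\rho(|\mathsf C|+\omega+1)$. Take a rooted tree decomposition of width at most $\omega$ in which each node has at most two children. By duplicating bags, assign each fact to its own node, whose bag contains its elements. Choose a lowest node whose subtree carries more than $r$ facts, and let $Q$ be the set of these facts.

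Then $r<|Q|\le2r+1$, and $Q$ shares at most $\omega+1$ elements with $I_0\setminus Q$. Exhaustive search finds such a $Q$ in polynomial time. Apply the two lemmas with $H$ consisting of $\mathsf C$ and the shared elements. Non-base facts now map into $Q$. So the tight pattern has weight at most $3^{k^2}(2r+1)$, the critical pattern has constant weight, and $|B|\ge N-2r-1\ge N/2$. ∎

## 5 Unbounded Queries

We first code a bipartite graph with a critical pattern. We then derive the hardness of exact computation, and finally that of approximation.

### 5.1 From Independent Sets to Minimum Cuts

**Lemma 5.1.** *Let $\pi$ be a critical pattern with base $B$ and weight $w$. Let $G$ be a nonempty bipartite graph with $n$ vertices, none isolated. In polynomial time, with oracle calls to $q$ that depend only on $\pi$, one can compute a database $D\supseteq B$, a set $S\subseteq D\setminus B$ of* switches*, a fact $f\in D\setminus(B\cup S)$, an integer $\kappa$, and a family of subsets of $D-f$ called* matches*, with the following properties. Call $K\subseteq S$ a* cut *if it meets every match.*

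1. *Every model contained in $D$ contains $B$, and $D\setminus S$ is a model.*
2. *Every match is a model and contains a switch.*
3. *Every cut has size at least $\kappa$. Exactly $i(G)$ cuts $K$ have size $\kappa$, and for each of them $D\setminus(K\cup\{f\})$ is not a model.*
4. *If $G$ has maximum degree at most 6, then $|S|\le9n$ and $|D\setminus B|=O(wn)$, and each fact outside $B$ lies in at most $216$ matches. Moreover, at most $\Theta^j\,i(G)$ cuts have size $\kappa+j$, where $\Theta=(9n+1)^{33}$.*

*Proof.* A *network* is a bipartite graph without isolated vertices, in which each vertex is *marked* or not and each edge is *strong* or *weak*. The *mark* of a left vertex $a$ is the copy of $F_L$ with index $a$. The mark of a right vertex $b$ is the copy of $F_R$ with index $b$. The *link* of an edge $ab$ is $h_{ab}(F_M)$. All these facts are distinct.

The database of a network is the union of $h_{ab}(I)$ over its edges $ab$, minus the marks of unmarked vertices and the links of weak edges. We identify a network with its database. A graph homomorphism that preserves sides, marked vertices and strong edges gives, by renaming, a homomorphism of databases.

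For odd $\ell$, let $P_\ell$ be the path with $\ell$ strong edges in which only the two ends are marked. Then $P_1$ is a copy of $I$, hence a model. The non-model $\mathrm{Zig}(\pi)$ is also a network. It has vertices $0$ and $1$ on each side, and only the vertices $0$ are marked. Its edges are the weak edge $00$ and the strong edges $01$ and $10$.

We define a network $X$, all of whose edges are strong, and a non-model network $Y$. They will satisfy $X\setminus K\to Y$, by a renaming, for every cut $K$ of size $\kappa$.

*Case 1: $P_5$ is not a model.* Choose $\ell\in\{1,3\}$ such that $P_\ell$ is a model and $Y=P_{\ell+2}$ is not. Form $G'$ by attaching a new leaf $v'$ to every vertex $v$ of $G$. Form $X$ by replacing each edge of $G'$ with a path of length $\ell$, and mark exactly the vertices of $G'$. The switches are their marks, the matches are these paths, and $\kappa=n$.

Cuts correspond to vertex covers of $G'$. A cover meets each pair $\{v,v'\}$. A set with exactly one vertex from each pair is a cover if and only if the omitted vertices of $G$ are independent. So there are $i(G)$ cuts of size $\kappa$. A cover of size $\kappa+j$ becomes a minimum cover when we drop $v'$ from the $j$ pairs that it contains entirely.

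After deleting a cut, every marked left vertex is at distance at least $3\ell\ge\ell+2$ from every marked right vertex. Number the vertices of $Y$ as $0,\dots,\ell+2$, starting from its marked left end. Send a vertex at distance $d\le\ell+2$ from the set of marked left vertices to $d$. Send every other vertex to $\ell+1$ or $\ell+2$, according to its side. This maps $X\setminus K$ to $Y$.

*Case 2: $P_5$ is a model.* Let $Y=\mathrm{Zig}(\pi)$. Form $X$ from $G$ by attaching, for every edge $e$ and endpoint $v$ of $e$, a path of length two from $v$ to a new vertex $v_e$. Mark exactly the vertices $v_e$.

Each edge $e=ab$ of $G$ owns three switches: its link and the marks of $a_e$ and $b_e$. The matches are the paths of length five from $a_{e'}$ through $ab$ to $b_{e''}$, for all edges $ab$ of $G$ and all edges $e'$ at $a$ and $e''$ at $b$. Let $\kappa$ be the number of edges of $G$.

Given $K\subseteq S$, call a vertex $v$ of $G$ *off* if $K$ contains the marks of all the $v_e$. Then $K$ is a cut if and only if every edge of $G$ has an off endpoint or has its link in $K$. In particular, a cut contains a switch of every edge.

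For an independent set $A$, let $K_A$ consist of the marks of all $v_e$ with $v\in A$ and the links of all edges of $G$ with no endpoint in $A$. These are distinct cuts of size $\kappa$. Conversely, a cut of size $\kappa$ has one switch per edge. Its off vertices therefore form an independent set $A$. The cut contains $K_A$, and so equals it.

To map $X\setminus K_A$ to $Y$, give index $1$ to the vertices of $A$ and index $0$ to the other vertices of $G$. Give $v_e$ the index of $v$, and give the vertex between them the opposite index. No edge receives $11$, every edge receiving $00$ has become weak, and every vertex still marked receives $0$.

Suppose now that $G$ has maximum degree at most 6, and let $K$ be a cut of size $\kappa+j$. At most $j$ edges own two or more switches of $K$; call them *excess* edges. The off vertices that lie on no excess edge form an independent set $A$. The cuts $K$ and $K_A$ agree on each edge that has no endpoint on an excess edge. At most $11j$ edges remain, so the two cuts differ in at most $33j$ switches.

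*Completing the database.* Give $X$ and $Y$ disjoint sets of indices, and let $*$ be a further index. Since $B\subseteq Y$, the database $Y\cup h_{**}(I\setminus B)$ is a model. Take an inclusion-minimal $T\subseteq h_{**}(I\setminus B)$ such that $Y\cup T$ is a model. The set $T$ is nonempty. Choose $f\in T$ and put
$$D=X\cup Y\cup T.$$

A subset of $D$ that misses a base fact $F$ projects into $I-F$, which is not a model. Also, $D\setminus S$ contains $Y\cup T$. This proves property 1. Property 2 holds by construction. For a cut $K$ of size $\kappa$, renaming the indices of $X$ maps $D\setminus(K\cup\{f\})$ into the non-model $Y\cup(T-f)$. This proves property 3.

For property 4, the size bounds are immediate. Each non-base fact of $X$ belongs to one vertex or one edge of the network, and at most $6^3=216$ matches pass through a vertex. In both cases, a cut of size $\kappa+j$ differs from one of the $i(G)$ minimum cuts in at most $33j$ switches. There are at most $(|S|+1)^{33j}\le\Theta^j$ such differences. ∎

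Let $a_j$ be the number of sets $K\subseteq S$ of size $j$ such that $D\setminus(K\cup\{f\})$ is not a model. Every such set is a cut, so
$$a_j=0\ \text{ for }j<\kappa,\qquad a_\kappa=i(G),\qquad a_{\kappa+j}\le\Theta^j\,i(G),\tag{2}$$
where the last bound assumes maximum degree at most 6.

### 5.2 Exact Computation

**Theorem 5.2.** *For every unbounded homomorphism-closed query $q$, over a finite signature of any arity, the problems $\mathrm{PQE}(q)$, $\mathsf{EShap}(q)$ and $\mathsf{Shap}^{\mathrm x}(q)$ are #P-hard under polynomial-time Turing reductions.*

*Proof.* We reduce from #BIS. An isolated vertex doubles $i(G)$, so we may assume there are none. Fix one critical pattern, which exists by Theorem 4.2. The oracle answers in Lemma 5.1 are then constants of the reduction. Build $D$ and consider
$$A(\tau)=\sum_ja_j\,\tau^j(1-\tau)^{|S|-j}.$$
This polynomial has degree at most $|S|$. By (2), its coefficient of $\tau^\kappa$ is $i(G)$.

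In $D-f$, give the switches probability $1-\tau$ and all other facts probability $1$. Then $q$ has probability $1-A(\tau)$. Interpolation recovers $A$ from $|S|+1$ calls to $\mathrm{PQE}(q)$. Hardness of $\mathsf{EShap}(q)$ follows, since it is polynomial-time equivalent to $\mathrm{PQE}(q)$ for every Boolean query [10, Section 5].

For $\mathsf{Shap}^{\mathrm x}(q)$, add to $D$ another $r$ copies of $T$ with fresh indices, and let $f_1,\dots,f_r$ be the copies of $f$. Make only $S\cup\{f,f_1,\dots,f_r\}$ endogenous. If some $f_i$ is present, the query already holds and $f$ is not pivotal. If none is present, the new copies map into $T-f$ and do not affect the query.

By (1) and property 1, the Shapley value of $f$ is therefore $\int_0^1\tau^rA(\tau)\,d\tau$. The values for $r=0,\dots,|S|$ determine the coefficients of $A$, because the Hilbert matrix $\bigl(1/(r+j+1)\bigr)_{r,j}$ is invertible. ∎

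Dalvi and Suciu [7] showed that probabilistic evaluation of a UCQ is in polynomial time if the query is *safe*, and #P-hard otherwise. Together with the equivalence from [10], this gives:

**Corollary 5.3.** *Let $q$ be homomorphism-closed, of any arity. If $q$ is equivalent to a safe UCQ, then $\mathrm{PQE}(q)$ and $\mathsf{EShap}(q)$ are in polynomial time. Otherwise both are #P-hard.*

### 5.3 Approximation

One critical pattern is not enough for inapproximability. The conjunctive query $\exists x,y\;R(x)\wedge S(x,y)\wedge T(y)$ has one, and it has an FPRAS by Theorem 3.1. What unboundedness adds is a large base. The fact $f$ can be pivotal only after the whole base has arrived, and by then few other facts are missing. Minimum cuts then account for almost all of its value.

**Theorem 5.4.** *Let $q$ be an unbounded homomorphism-closed query.*

*(a) Under Hypothesis 2.2, $\mathsf{Shap}^{\mathrm x}(q)$ has no FPRAS. If the minimal models of $q$ are constructible, then unconditionally $\#\mathrm{BIS}\le_{\mathrm{AP}}\mathsf{Shap}^{\mathrm x}(q)$.*

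*(b) Suppose that $q$ has arbitrarily large minimal models of treewidth at most some fixed $\omega$. Under Hypothesis 2.2, $\mathsf{EShap}(q)$ has no FPRAS. If these models are constructible, then unconditionally $\#\mathrm{BIS}\le_{\mathrm{AP}}\mathsf{EShap}(q)$.*

In the next two lemmas, $G$ has maximum degree at most 6, we have $0<\varepsilon\le1$, and the notation is that of Lemma 5.1.

**Lemma 5.5.** *Suppose that $|B|\ge4\Theta|S|/\varepsilon$. Make exactly the $m$ facts of $B\cup S\cup\{f\}$ endogenous, and put $\gamma_j=c(m,m-1-j)$. Then the Shapley value of $f$ lies between $\gamma_\kappa\,i(G)$ and $(1+\varepsilon/3)\,\gamma_\kappa\,i(G)$.*

*Proof.* By property 1, $f$ is pivotal exactly for the sets $B\cup(S\setminus K)$ such that $D\setminus(K\cup\{f\})$ is not a model. Its Shapley value is thus $\sum_ja_j\gamma_j$. For $j<|S|$,
$$\frac{\gamma_{j+1}}{\gamma_j}=\frac{j+1}{m-1-j}\le\frac{|S|}{|B|}\le\frac{\varepsilon}{4\Theta}.$$
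By (2), the sum is at least $\gamma_\kappa i(G)$ and at most $\gamma_\kappa i(G)\sum_{j\ge0}(\varepsilon/4)^j\le(1+\varepsilon/3)\,\gamma_\kappa i(G)$. ∎

Without exogenous facts, a match may also fail because one of its other facts arrives after $f$. We use probabilities to make the absence of a switch far more likely than such a late arrival.

**Lemma 5.6.** *Let $O=D\setminus(B\cup\{f\})$, $\delta=\varepsilon/(20\Theta)$ and $\Lambda=|O|\,(2/\delta)^{216}$. Suppose that $|B|\ge20\Lambda/\varepsilon$. Make all facts of $D$ endogenous, with probability $1-\delta$ for switches and $1$ for the others. Then $|B|\,\delta^{-\kappa}\,\mathsf{EShap}(f)$ is within a factor $1\pm\varepsilon/3$ of $i(G)$.*

*Proof.* Generate the set $E_t$ of (1) as follows. Put each switch in a set $K$ with probability $\delta$. Independently, declare each fact of $D-f$ *late* with probability $1-t$. Let $E_t$ consist of the facts of $D-f$ that are neither late nor in $K$.

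If $K$ is a minimum cut and no fact is late, then $f$ is pivotal. Integrating over $t$ gives
$$\mathsf{EShap}(f)\ \ge\ \frac{i(G)\,\delta^\kappa(1-\delta)^{|S|}}{|B|+|O|+1}\ \ge\ \Bigl(1-\frac{\varepsilon}{20}\Bigr)^2\,\frac{i(G)\,\delta^\kappa}{|B|},$$
where we used $|S|\le\Theta$ and $|O|+1\le\Lambda$.

For the upper bound, let $J$ be the set of late facts of $O$. If $f$ is pivotal, then no base fact is late and $K\cup J$ meets every match. The probability of obtaining a given pair $(K,J)$ with no late base fact is at most $t^{|B|}\delta^{|K|}(1-t)^{|J|}$.

For each $F\in O$, fix a set $s(F)$ of at most 216 switches that meets every match containing $F$. This is possible by properties 2 and 4. Put $s(J)=\bigcup_{F\in J}s(F)$. If $K\cup J$ meets every match, then $K'=K\cup s(J)$ is a cut. For fixed $J$ and $K'$, every possible $K$ arises from $K'$ by deleting a subset of $s(J)$. The sum of $\delta^{|K|}$ over these $K$ is therefore at most
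$$\delta^{|K'|}(1+1/\delta)^{|s(J)|}\le\delta^{|K'|}(2/\delta)^{216|J|}.$$
Summing over $K'$ and $J$, and using property 4, we get
$$\begin{aligned}\Pr[f\text{ is pivotal for }E_t]&\le t^{|B|}\Bigl(\sum_{K'\text{ a cut}}\delta^{|K'|}\Bigr)\Bigl(1+(1-t)(2/\delta)^{216}\Bigr)^{|O|}\\&\le\frac{i(G)\,\delta^\kappa}{1-\Theta\delta}\;e^{-(1-t)(|B|-\Lambda)}.\end{aligned}$$
Integration gives
$$\mathsf{EShap}(f)\le\frac{i(G)\,\delta^\kappa}{(1-\Theta\delta)(|B|-\Lambda)}\le\Bigl(1-\frac{\varepsilon}{20}\Bigr)^{-2}\,\frac{i(G)\,\delta^\kappa}{|B|}.$$
The two bounds imply the claim. ∎

*Proof of Theorem 5.4.* Suppose that we have an approximation oracle for the problem in (a) or (b). It also lets us evaluate $q$. Indeed, the empty database is not a model of an unbounded query. So, with all facts endogenous and of probability 1, a database is a model exactly when some fact has a nonzero Shapley value, and a relative approximation detects this. We amplify all calls so that they are simultaneously correct with high probability.

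Let $G$ be bipartite with $n$ vertices and maximum degree at most 6, and discard its isolated vertices as before. Suppose that we are given a minimal model with $N$ facts, of treewidth at most $\omega$ in case (b). Apply Theorem 4.2 and Lemma 5.1 to obtain $D$ with $|B|\ge N/2$.

The lower bound on $|B|$ required by Lemma 5.5 is polynomial in $n/\varepsilon$. In case (b) the weight is constant, so $|O|$ is at most linear in $n$, and the same is true of Lemma 5.6. Thus, once $N$ exceeds a fixed polynomial in $n/\varepsilon$, an oracle call with accuracy $\varepsilon/3$ yields $i(G)$ within a factor $1\pm\varepsilon$. The running time is polynomial in $N$.

If the models are constructible, this is an AP-reduction from #BIS on graphs of maximum degree 6, and hence from #BIS [6].

In general, suppose that the oracle is an FPRAS. Composing with the reduction of [6] gives a constant $d$ and a randomized algorithm with the following behavior for large $n$. Given a suitable minimal model with $N\ge n^d$ facts, it approximates $i(G)$ within a factor 2 on every $n$-vertex bipartite graph, in time polynomial in $N$.

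For each of the infinitely many available sizes $N$, take $n=\lfloor N^{1/d}\rfloor$ and hard-wire a model of that size. Reduce the failure probability below the reciprocal of the number of inputs, and fix random bits that work for all inputs. This gives circuits of one fixed polynomial size for infinitely many $n$, contradicting Hypothesis 2.2. ∎

**Corollary 5.7.** *Assume Hypothesis 2.2. For every homomorphism-closed query $q$, each of $\mathsf{Shap}^{\mathrm x}(q)$ and $\mathsf{EShap}^{\mathrm x}(q)$ has an FPRAS if and only if $q$ is equivalent to a UCQ. For every Datalog query $q$, the same holds for $\mathsf{EShap}(q)$.*

*Proof.* By Theorems 3.1 and 5.4, it remains to show that an unbounded Datalog query has arbitrarily large minimal models of bounded treewidth. Let $I_0$ be any minimal model. Unfolding a derivation of the goal in $I_0$ gives a model $J\to I_0$. The derivation tree provides a tree decomposition of $J$ whose width is bounded in terms of the program. A minimal model contained in $J$ has no larger treewidth. Its image in $I_0$ is a model, hence all of $I_0$, so it has at least $|I_0|$ facts. ∎

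## 6 Related Work

**Probabilistic query evaluation.** Dalvi and Suciu [7] classified UCQs. Amarilli and Ceylan [3] proved hardness for unbounded homomorphism-closed queries in arity two, and Amarilli [2] strengthened this to the case where all probabilities are $1/2$. Through the equivalence of [10], these results give a dichotomy for expected Shapley values of homomorphism-closed queries in arity two. Corollary 5.3 removes the arity restriction.

Dissociating a large minimal model until the query fails is an idea of [3], as is descending to a smaller tight pattern. Our database $\mathrm{Zig}(\pi)$ is related to their fine dissociation. The new points in Section 4 are the use of downward-closed sets with a termination argument valid in any arity, and the polynomial-time construction of a pattern that retains a large base. The codings of independent sets by minimum vertex covers and minimum cuts in Lemma 5.1 adapt ideas of Provan and Ball [16].

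**Exact Shapley values.** Livshits et al. [13] introduced Shapley values of facts and classified self-join-free conjunctive queries. Deutch et al. [8] reduced the problem to probabilistic evaluation. Bienvenu, Figueira and Lafourcade [4] gave reductions from counting problems, and obtained a dichotomy for connected, constant-free, homomorphism-closed graph queries. The interpolation by added copies in Theorem 5.2 follows the method of [4, 13]. Our hardness result needs none of these restrictions on unbounded queries.

**Approximate scores.** Theorem 3.1 combines the lower bound on nonzero Shapley values from [13] with the sampling method of [11]. The closest predecessor of Corollary 5.7 is due to Khalil and Kimelfeld [12]. For conjunctive regular path queries without redundant atoms, they show that an FPRAS exists exactly when all the languages are finite, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Their assumption is weaker than ours, and their class of queries is much smaller. Approximation and relevance for ontology-mediated queries are studied in [5]. Abramovich et al. [1] used the conjectured hardness of #BIS for a different problem, that of ranking facts by Banzhaf value.

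## 7 Conclusion

Expected Shapley values of UCQs have an FPRAS. Under Hypothesis 2.2, no other homomorphism-closed query has one when exogenous facts are allowed, and no other Datalog query has one even without them. The patterns behind this result also give, unconditionally, the dichotomy for exact probabilistic evaluation of homomorphism-closed queries in every arity.

Two cases without exogenous facts are not settled here. One is the approximation of expected Shapley values for unbounded queries that fail the treewidth condition of Theorem 5.4(b). The other is the approximation of ordinary Shapley values for unbounded queries, where neither exogenous facts nor probabilities are available to single out the switches.
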